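\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Uh}{\widehat U}
\newcommand{\Vh}{\widehat V}
\renewcommand{\subset}{\subseteq}

\title{\LARGE \bf
Four Integrators Turn a Continuous Safe Planner and a Local Stabilizer of a Control-Affine System into a Smooth Control Lyapunov-Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

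\begin{abstract}
A control barrier function can be patched with a strictly compatible control Lyapunov function into one smooth certificate, but a compatible Lyapunov function need not exist. We determine when controller states remove this obstruction, and we prove that four states are then enough in every dimension. We consider smooth control-affine systems with a closed convex input set that are locally stabilizable by continuous static feedback. Given a strict barrier with a compact safe set, the system extended by four integrators has a smooth control Lyapunov-barrier function certifying exactly that set if and only if safe open-loop inputs leading to a neighborhood of the origin can be chosen continuously in the initial state, with the trajectory from the origin staying in that neighborhood. If four integrators do not suffice, no number does. The same equivalence holds for proper control Lyapunov functions on any open safe set, including the whole state space. In particular, when zero is an interior input value, every $C^1$ dynamic state feedback that is globally asymptotically and locally exponentially stabilizing can be replaced by a smooth one of order four. The proof adapts engulfing from geometric topology. A planar example with a convex softmax barrier shows that at least one integrator can be necessary.
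\end{abstract}

\section{Introduction}

A controller for a safety-critical system has to bring the state to an equilibrium without leaving a prescribed set. It is most useful to have both properties follow from one smooth function, because one inequality can then be verified and used to compute the input.

Control Lyapunov functions (CLFs) play this role for stabilization \cite{artstein,sontag89}, and control barrier functions (CBFs) play it for safety \cite{ames}. The two inequalities are commonly imposed together in a quadratic program, whose feasibility requires the two functions to be compatible. Merging them into a control Lyapunov-barrier function (CLBF) was proposed in \cite{romdlony}. Continuous static feedback, and hence any smooth certificate on the plant's state space, is subject to topological obstructions \cite{sontag99,braun,kvalheim,desa}.

Converse theorems relate CLBFs to safe stabilizing feedback and to compatible pairs \cite{meng22,mestres,quartz}. Liu and Fitzsimmons \cite{liu} compute large barrier sets by a softmax relaxation of the constraints. They prove that a CLF that is strictly compatible with the barrier on the boundary can be patched with it, so that the whole barrier set is certified. Later work constructs CLBFs from a Zubov equation \cite{meng26} and characterizes those that are monotone functions of a given CLF and CBF \cite{wang}. These constructions rely on a suitable static feedback or on a compatibility condition. Both can be unavailable even when the softmax barrier is convex and strict, a global quadratic CLF exists, and every interior state can be steered safely to the origin (Example~\ref{ex:softmax}).

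A natural remedy is to give the controller a state. Adding an integrator can make a system stabilizable \cite{coronpraly}, and so can a clock \cite{sontagsussmann}, although dynamic feedback has topological limits of its own \cite{belabbas}. The closest result to ours is due to Coron \cite{coron95}. He converts a continuous family of open-loop inputs that reach the origin in small time into a time-periodic feedback, using general position. That theorem is local, has no state constraints, and assumes a Lie algebra rank condition. Without such a condition, the obvious way to run a family of inputs in closed loop is to store the initial state, so that the controller grows with the plant.

We show that this growth is unnecessary. Throughout, the system is smooth and control-affine, its input set is closed and convex, and it has a continuous local stabilizer. A \emph{planner} is a continuous family of safe open-loop inputs into the region of that stabilizer (Definition~\ref{def:planner}). Theorem~\ref{thm:main} states that an open safe set admits a planner if and only if it has a smooth proper CLF after \emph{four} integrators are added, and that further integrators gain nothing. If the set is the interior of a compact strict barrier set, the CLF can be chosen strictly compatible with the given barrier, and a CLBF certifies exactly that set for all controller states. No rank condition is assumed, and the bound does not depend on the number of states, inputs or constraints. We also give a pointwise test for planners, and show that for unconstrained bracket-generating inputs a planner exists exactly when the safe set is contractible.

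The proof uses three integrators as registers and one as a clock. In general position, these four numbers and the current state identify the plan being executed, except on a set of codimension two. Plans near that set are interrupted. They leave the state near a set of smaller dimension, which is treated in a later round. This induction follows the engulfing method of Stallings \cite{stallings} and McMillan and Zeeman \cite{mcmillan}. The new requirement is that every deformation must move forward along trajectories of the control system. Our results are existence theorems, and they give no bound on controller gains or on the cost of verification.

\section{Preliminaries and problem formulation}

\subsection{System description}

We study
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\Real^n,\quad u\in U,
\end{equation}
where $f$ and $g$ are smooth ($C^\infty$), $f(0)=0$, and $U\subset\Real^m$ is closed and convex with $0\in U$. The solution $\phi(t;x,u)$ depends continuously on $(x,u)\in\Real^n\times L^1$, uniformly on compact intervals of existence.

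The \emph{extension by $r$ integrators} is
\begin{equation}\label{eq:ext}
\dot x=f(x)+g(x)u,\quad \dot z=v,\qquad (u,v)\in U\times\Real^r.
\end{equation}
A \emph{controller of order $r$} is a continuous feedback $(x,z)\mapsto(u,v)$ for \eqref{eq:ext} that vanishes at the origin. Statements about a differential equation with a continuous right-hand side refer to all of its maximal solutions.

We use Kurzweil's converse theorem \cite{kurzweil,teel} in the following form. If the origin is asymptotically stable for a continuous vector field on an open set, then its domain of attraction $\mathcal A$ is open. Moreover, there is a smooth positive definite function on $\mathcal A$ with compact sublevel sets whose derivative along the field is negative away from the origin.

\subsection{Safety constraints}

The safe set is an open set $\Os\subset\Real^n$ containing the origin. A controller \emph{safely stabilizes} \eqref{eq:sys} on $\Os$ if the origin of the closed loop is asymptotically stable and every solution starting in $\Os\times\Real^r$ stays there and converges to the origin.

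A $C^1$ function $W(x,z)$ satisfies the \emph{decrease condition} at a point if, for some $(u,v)\in U\times\Real^r$,
\begin{equation}\label{eq:decrease}
\nabla_xW^\top(f+gu)+\nabla_zW^\top v<0.
\end{equation}
It is a \emph{proper CLF} on a set if, restricted to that set, it is positive definite, has compact sublevel sets, and satisfies \eqref{eq:decrease} away from the origin.

We speak of the \emph{barrier case} when $\Os=\set{h<1}$ for a smooth function $h$ such that $\C=\set{h\le1}$ is compact and $h$ is a strict CBF. The last condition means that, wherever $h=1$, some $u\in U$ gives $L_fh+L_gh\,u<0$. As in \cite{liu}, a CLF is \emph{strictly compatible} with $h$ if, wherever $h=1$, one input satisfies both this inequality and \eqref{eq:decrease}.

\begin{defn}
In the barrier case, a \emph{CLBF with $r$ integrators} is a positive definite $C^1$ function $W$ on $\Real^{n+r}$ such that
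\[
\set{W\le1}=\C\times\Real^r,
\]
the sets $\set{W\le c}$ are compact for $c<1$, and \eqref{eq:decrease} holds on $(\C\times\Real^r)\setminus\set{0}$.
\end{defn}

For $r=0$ and $U=\Real^m$, this is the certificate sought in \cite{liu}.

\subsection{Problem formulation}

We ask when these certificates exist for some $r$, and how large $r$ has to be. Unless stated otherwise, we make the following assumption.

\begin{assum}\label{as:local}
There are a continuous map $k_0:\Real^n\to U$, smooth away from the origin and with $k_0(0)=0$, and a smooth positive definite function $V$ on $\Real^n$, such that $\set{V\le2}$ is a compact subset of $\Os$ and $L_FV<0$ on $\set{0<V\le2}$, where $F:=f+gk_0$.
\end{assum}

Since $V$ can be rescaled, this is a local assumption. By Kurzweil's theorem and a partition of unity, it holds whenever a controller of order zero stabilizes the origin locally. For $U=\Real^m$, a local CLF with the small control property suffices \cite{sontag89}. Solutions of $\dot x=F(x)$ are unique in forward time, so they depend continuously on the initial state. We write
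\[
B:=\set{V<2},\qquad B_c:=\set{V\le c}.
\]

\begin{defn}\label{def:planner}
A \emph{plan} from $x\in\Os$ is an input $u\in L^1([0,T];U)$, with $T\ge0$, whose trajectory from $x$ stays in $\Os$ and ends in $B$. The set $\Os$ \emph{admits a planner} if, for every compact $A$ with $0\in A\subset\Os$, there are $T>0$ and a continuous map $\pi:A\to L^1([0,T];U)$ such that $\pi(a)$ is a plan from $a$ for each $a\in A$, and the trajectory of $\pi(0)$ from the origin stays in $B$.
\end{defn}

Trajectories of a planner may cross and merge, and the tail of one plan need not be another. A planner therefore does not define a feedback.

\section{Executing a planner with three registers}\label{sec:engulf}

\subsection{Maneuvers}

A controller that sets the speed of its own clock can rescale time. Accordingly, let $\Uh\subset\Real\times\Real^m$ be the closure of $\set{(\lambda,\lambda u):\lambda\ge0,\ u\in U}$. It is a convex cone, and $(\lambda,w)\in\Uh$ with $\lambda>0$ implies $w/\lambda\in U$. For $y=(x,z)\in\Real^{n+r}$, put
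\[
\rho(y):=V(x)+|z|^2,\qquad P:=\set{\rho\le1}.
\]

\begin{defn}
A \emph{maneuver} is the map from $s=0$ to $s=1$ defined by
\begin{equation}\label{eq:man}
\frac{dy}{ds}=Y(s,y):=\bigl(\lambda f(x)+g(x)w,\ \nu\bigr),
\end{equation}
where $(\lambda,w,\nu)$ is a smooth function of $(s,y)$ with values in $\Uh\times\Real^r$ and compact support in $(0,1)\times((\Os\times\Real^r)\setminus P)$.
\end{defn}

A maneuver is a diffeomorphism of $\Os\times\Real^r$ that fixes $P$. Because $\Uh$ is a cone, we may reparametrize $s$ by any smooth nondecreasing function. Hence any compact $s$-interval may be used, $Y$ need not vanish at its endpoints, and compositions of maneuvers are maneuvers. In the rest of this section $r=3$ and $\Os$ admits a planner.

\begin{lemma}\label{lem:smooth}
Let $D\subset\Os$ be compact and $0<c<2$. There is a smooth map $(\lambda_0,w_0):\Real^n\times\Real\to\Uh$ such that, for each $\xi\in D$, the solution of
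\begin{equation}\label{eq:family}
\frac{dx}{d\tau}=\lambda_0(\xi,\tau)f(x)+g(x)w_0(\xi,\tau),\qquad \tau\in[0,1],
\end{equation}
from $x(0)=\xi$ stays in $\Os$ and ends in $B$. If $\xi\in D\cap B_c$, it stays in $B$.
\end{lemma}

\begin{proof}
Take a planner $\pi$ on $D\cup B_2$. Its trajectories from some neighborhood of the origin stay in $B$, and $k_0$ brings $B_c$ into that neighborhood in some time $t_0$. Let $\theta:\Real^n\to[0,t_0]$ be continuous, supported in $B$, and equal to $t_0$ on $B_c$. From $\xi$, apply $k_0$ for time $\theta(\xi)$ and then the plan that $\pi$ assigns to the point reached. These trajectories have the stated properties.

Rescaling the two phases to $[0,\frac12]$ and $[\frac12,1]$ gives a continuous map $D\to L^1([0,1];\Uh)$. By compactness, the properties persist under perturbations that are uniformly small in $L^1$. A fine partition of unity in $\xi$ and mollification in $\tau$ give a smooth such perturbation. Both operations preserve the closed convex cone $\Uh$.
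\end{proof}

Call a compact set $A\subset\Os$ \emph{capturable} if some maneuver maps $A\times\set{0}$ into $B\times\Real^3$. The next lemma lets us erase and reuse the registers.

\begin{lemma}\label{lem:reset}
A capturable set $A$ has an open neighborhood $A^+\subset\Os$ such that every compact $L\subset A^+\times\Real^3$ is mapped into $B\times\Real^3$ by some maneuver.
\end{lemma}

\begin{proof}
Let $\Psi$ capture $A$. The open set $\Omega=\Psi^{-1}(B\times\Real^3)$ contains $P$. Put $A^+=\set{x:(x,0)\in\Omega}$. Given $L$ with projection $A'\subset A^+$, choose $\eta>0$ such that
\[
E:=\set{\rho\le1+\eta}\cup\bigl(A'\times\set{|z|\le\eta}\bigr)\subset\Omega.
\]
Let $\chi\ge0$ be a cutoff supported in $(\Os\times\Real^3)\setminus P$ and equal to one on
\[
\set{(x,tz):(x,z)\in L,\ 0\le t\le1}\cap\set{\rho\ge1+\eta}.
\]
Under the time-one flow of $(0,-M\chi z)$, a point of $L$ either ends in $\set{\rho\le1+\eta}$ or has $z$ multiplied by $e^{-M}$. For large $M$ this maneuver maps $L$ into $E$. Follow it by $\Psi$.
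\end{proof}

\subsection{General position}\label{sec:gp}

We write $\dim K\le k$ if $K$ is covered by countably many smooth images of second countable manifolds of dimension at most $k$. For $k<0$ this means that $K$ is empty.

Fix a compact $K\subset\Os$ with $\dim K\le k$ and numbers $1<c<c'<2$. Choose a compact $D\subset\Os$ whose interior contains $K\cup B_c$, and apply Lemma~\ref{lem:smooth} to $D$ and $c'$. Let $\Phi(\tau,a,\xi)$ be the solution of \eqref{eq:family} with parameter $\xi$ and initial state $a$. The matrix $\partial_a\Phi$ is invertible. We perturb the initial state rather than the input, which is why no controllability hypothesis is needed.

Let $p=(p_1,p_2,p_3):\Real^n\to\Real^n\times\Real^2\times\Real$ be a polynomial map of degree at most $2n+3$. Define
\begin{align*}
\alpha(\xi)&:=\xi+p_1(\xi),\\
X(\xi,\tau)&:=\Phi(\tau,\alpha(\xi),\xi),\\
G(\xi,\tau)&:=\bigl(X(\xi,\tau),\,p_2(\xi)\bigr)\in\Real^{n+2},\\
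\omega(\xi)&:=\tfrac{1+c}{2}-V(\xi)+p_3(\xi).
\end{align*}
For all $p$ with sufficiently small coefficients, $G$ is defined on a fixed neighborhood of $D\times[0,1]$, and the following hold.
\begin{itemize}
\item[(G1)] The map $\alpha$ embeds a neighborhood of $D$, and $K\cup B_c\subset\alpha(D)$.
\item[(G2)] For $\xi\in D$, the curve $X(\xi,\cdot)$ stays in $\Os$ and ends in $B$. It stays in $B$ if $\alpha(\xi)\in B_c$.
\item[(G3)] On $D$, we have $\omega>0$ where $V\circ\alpha\le1$ and $\omega<0$ where $V\circ\alpha\ge c$.
\end{itemize}
Below, $\alpha^{-1}$ denotes the inverse of this embedding.

Two distinct points $\xi,\xi'\in D$ are \emph{partners} if $G(\xi,\tau)=G(\xi',\tau)$ for some $\tau\in[0,1]$. They are \emph{tied} if, in addition, $\omega(\xi)=\omega(\xi')$. A point $\xi\in D$ is \emph{singular} if $\partial_\xi G(\xi,\tau)$ has a nonzero kernel for some $\tau\in[0,1]$. Let $S_0$ be the set of points that are singular or have a tied partner. Let $\sim$ be the equivalence relation on $D$ generated by partnership, and let $S$ be the union of the classes that meet $S_0$.

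\begin{lemma}\label{lem:gp}
For almost every sufficiently small $p$, the relation $\sim$ is closed in $D\times D$, the set $S$ is compact, and
\[
\dim\bigl(S\cap\alpha^{-1}(K)\bigr)\le k-2.
\]
\end{lemma}

\begin{proof}
Let $\iota:\mathcal M\to\Real^n$ be one of the maps covering $K$. Consider systems of equations in \emph{distinct} points $\xi_0,\dots,\xi_j$, with $j\le n+1$, built from the following blocks:
\begin{align*}
\text{anchor:}\quad&\alpha(\xi_0)=\iota(q),\quad q\in\mathcal M,\\
\text{link $i$:}\quad&G(\xi_i,\tau_i)=G(\xi_{i-1},\tau_i),\quad 1\le i\le j,\\
\text{tie:}\quad&\omega(\xi_1)=\omega(\xi_0),\\
\text{kernel:}\quad&\partial_\xi G(\xi_j,\tau)e=0,\quad |e|=1.
\end{align*}
The points and times range over open neighborhoods of $D$ and $[0,1]$.

By Hermite interpolation, the values and first derivatives of $p$ at up to $n+2$ distinct points can be varied independently. Vary $p_1(\xi_0)$ for the anchor, $(p_1,p_2)(\xi_i)$ for link $i$, $p_3(\xi_1)$ for the tie, and the derivative of $(p_1,p_2)$ at $\xi_j$ in the direction $e$ for the kernel. The derivative of the equations with respect to these quantities is block triangular. Its diagonal blocks are identities or $\operatorname{diag}(\partial_a\Phi,I_2)$, so it is invertible. By parametric transversality \cite[Ch.~3, Thm.~2.7]{hirsch}, for almost every $p$ the solution set of each of these countably many systems is a manifold. Its dimension is the number of unknowns minus the number of equations.

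The anchor alone gives dimension at most $k$. A link adds $n+1$ unknowns and $n+2$ equations. A tie adds one equation. A kernel adds $n$ unknowns and $n+2$ equations. This gives the following bounds.
\begin{center}
\begin{tabular}{lc}
\toprule
System & Dimension at most\\
\midrule
anchor, kernel & $k-2$\\
anchor, one link, tie & $k-2$\\
anchor, one link, kernel & $k-3$\\
anchor, two links & $k-2$\\
$n+1$ links, no anchor & $-1$\\
\bottomrule
\end{tabular}
\end{center}

By the last row, equivalent points are joined by at most $n$ links. Thus $\sim$ is the $n$-fold composition of the compact relation ``equal or partners,'' and is closed. If two sequences of partners converge to the same point, their normalized differences accumulate at a kernel vector, so that point is singular. Hence $S_0$ is compact, and so is $S$.

Let $\xi_0\in S\cap\alpha^{-1}(K)$, and take a shortest chain of partners from $\xi_0$ to $S_0$. If it has no links, the first or second row applies. If it has at least two, the fourth row applies. If it has one, its endpoint $\xi_1$ is singular or has a tied partner $\xi_2$. In the latter case $\xi_2\ne\xi_0$, because $\xi_0\notin S_0$. So the third or fourth row applies.
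\end{proof}

\subsection{Engulfing along trajectories}

\begin{proposition}\label{prop:engulf}
If $\Os$ admits a planner, then every compact $L\subset\Os\times\Real^3$ is mapped into $B\times\Real^3$ by some maneuver.
\end{proposition}

\begin{proof}
We show by induction on $k$ that $A=K\cup B_c$ is capturable whenever $K\subset\Os$ is compact, $\dim K\le k$, and $1<c<2$. The case $k=n$ and Lemma~\ref{lem:reset} then prove the proposition. For $k=-1$ the identity captures $A$. Let $k\ge0$, and use the objects of Section~\ref{sec:gp} with $p$ as in Lemma~\ref{lem:gp}.

\emph{Step 1: The set left for later rounds.}
The compact set
\[
K':=X\bigl((S\cap\alpha^{-1}(K))\times[0,1]\bigr)\subset\Os
\]
has $\dim K'\le k-1$. By (G2), there are $\tau_1<1$ and $c''\in(c,2)$ such that $X(\xi,\tau)\in B_{c''}$ whenever $(\xi,\tau)\in D\times[0,1]$ satisfies $\tau\ge\tau_1$ or $\alpha(\xi)\in B_c$. By induction, $K'\cup B_{c''}$ is capturable. Let $A^+$ be its neighborhood from Lemma~\ref{lem:reset}. It suffices to map $A\times\set0$ into $A^+\times\Real^3$ by a maneuver.

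Let $E$ be the set of $\xi\in\alpha^{-1}(K)$ for which the curve $X(\xi,\cdot)$ is not contained in $A^+$. Only these plans have to be completed. The set $E$ is compact and disjoint from $S$, and $V\circ\alpha>c$ on $E$.

\emph{Step 2: Starting times.}
We construct a smooth function $d:\Real^n\to\Real$ with the following properties on $D$:
\begin{itemize}
\item[(D1)] $d>0$ on $S$ and on $\set{V\circ\alpha\le1}$;
\item[(D2)] $d<0$ on $E$;
\item[(D3)] no partners satisfy $d(\xi)=d(\xi')\le0$.
\end{itemize}
Since $\sim$ is closed, the quotient $D/{\sim}$ is compact Hausdorff. The images of $S$ and $E$ in it are disjoint, because $S$ is a union of classes. Urysohn's lemma gives a continuous $\Theta\ge0$ on $D$ that is constant on classes, vanishes on $E$, and exceeds $\max_D|\omega|$ on $S$. By (G3), $d_0=\omega+\Theta$ satisfies (D1) and (D2).

Choose $\delta>0$ such that $Z=\set{\xi\in D:d_0(\xi)\le\delta}$ misses $S$. As $Z$ has no singular points, the pairs of partners in $Z$ form a compact set. On that set,
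\[
d_0(\xi)-d_0(\xi')=\omega(\xi)-\omega(\xi')\ne0.
\]
Therefore every smooth $d$ that is sufficiently close to $d_0$ on $D$ satisfies (D1)--(D3).

\emph{Step 3: A motion without collisions.}
By (D1) and compactness, there are $c_1\in(1,c)$ and $\tau_0\in(0,1)$ such that
\begin{equation}\label{eq:clear}
V(X(\xi,\tau))>c_1\quad\text{if }\xi\in D,\ d(\xi)\le0,\ 0\le\tau\le\tau_0.
\end{equation}
Put $\kappa=2/\tau_0$. Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. For $s\in I=[s_-,0]$, where $s_-<\min\set{0,\min_Dd}$, define
\begin{align*}
\sigma(s,\xi)&:=\psi\bigl(M(s-d(\xi))\bigr),\\
H_s(\xi)&:=\bigl(G(\xi,\sigma(s,\xi)),\ \kappa\,\sigma(s,\xi)\bigr)\in\Os\times\Real^3.
\end{align*}
Thus two registers hold the label $p_2(\xi)$ and the third holds the progress of the plan. By (D2), we can fix $M$ so large that $\sigma(0,\xi)\ge\tau_1$ on $E$.

Each $H_s$ is injective on $D$. Indeed, if $H_s(\xi)=H_s(\xi')$, the two values of $\sigma$ agree. If they are zero, then $\alpha(\xi)=\alpha(\xi')$, so $\xi=\xi'$. If they are positive, then $d(\xi)=d(\xi')<0$, and (D3) forces $\xi=\xi'$.

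Each $H_s$ is also an immersion on $D$. A vector $e$ in the kernel of its derivative satisfies $\partial_\xi\sigma\,e=0$, and hence $\partial_\xi G(\xi,\sigma)e=0$. If $\sigma=0$, then $e=0$ by (G1). If $\sigma>0$, then $d(\xi)<0$, so $\xi$ is not singular by (D1), and again $e=0$.

\emph{Step 4: Realization by a maneuver.}
The map $J(s,\xi)=(s,H_s(\xi))$ is an injective immersion on the compact set $I\times D$, so it embeds a neighborhood of that set. The curve $s\mapsto H_s(\xi)$ solves \eqref{eq:man} with
\begin{equation}\label{eq:data}
(\lambda,w,\nu)=\partial_s\sigma\cdot\bigl(\lambda_0(\xi,\sigma),\,w_0(\xi,\sigma),\,(0,0,\kappa)\bigr),
\end{equation}
which lies in $\Uh\times\Real^3$. On $J(I\times D)$, these data vanish outside the compact set
\[
Q:=J\bigl(\set{(s,\xi)\in I\times D:s\ge d(\xi)}\bigr).
\]
By \eqref{eq:clear}, each point of $Q$ has $V>c_1$ or last coordinate greater than $2$. So $Q$ misses $\Real\times(P\cup P')$, where $P':=B_{c_1}\times\Real^2\times\set0$.

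Extend \eqref{eq:data} by the retraction of a tubular neighborhood of the embedded manifold. Multiply it by a nonnegative cutoff that equals one on $Q$ and has compact support in that neighborhood, over $\Os$, and away from $\Real\times(P\cup P')$. The product takes values in $\Uh\times\Real^3$ and agrees with \eqref{eq:data} on $J(I\times D)$. It defines a maneuver $\Psi_2$ that fixes $P'$ and sends $(\alpha(\xi),p_2(\xi),0)$ to $H_0(\xi)$ for every $\xi\in D$.

To load the labels, cut off the field with $(\lambda,w)=0$ and $\nu=(p_2(\alpha^{-1}(x)),0)$. Since $c_1>1$, this gives a maneuver $\Psi_1$ that changes only the first two registers and sends $(a,0)$ to $(a,p_2(\alpha^{-1}(a)),0)$ for all $a\in A$ with $V(a)\ge c_1$.

\emph{Step 5: Conclusion.}
Let $a=\alpha(\xi)\in A$. If $V(a)\le c_1$, then $\Psi_1(a,0)\in P'$, so the plant state after $\Psi_2\circ\Psi_1$ is $a\in A^+$. Otherwise it is $X(\xi,\sigma(0,\xi))$. This point lies in $B_{c''}$ if $a\in B_c$ or $\xi\in E$. In the remaining case it lies in $A^+$ by the definition of $E$. Hence $\Psi_2\circ\Psi_1$ maps $A\times\set0$ into $A^+\times\Real^3$.
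\end{proof}

\section{A planner implies a smooth certificate}

\subsection{Adding a clock}

Let $Y_0(y):=(F(x),-z)$. One more integrator turns a sequence of maneuvers into a time-invariant controller.

\begin{lemma}\label{lem:clock}
Let $\mathcal X\supseteq\Os$ be open. Let $(\lambda,w,\nu)$, with values in $\Uh\times\Real^r$, and $\eps>0$ be smooth functions of $(s,y)\in\Real\times\mathcal X\times\Real^r$. Suppose that $(\lambda,w,\nu)=0$ for $y\in P$. With $Y$ as in \eqref{eq:man}, consider
\begin{equation}\label{eq:clock}
\frac{dy}{ds}=Y(s,y)+\eps(s,y)Y_0(y).
\end{equation}
There is a controller of order $r+1$, with state $(z,s)$, that makes the origin asymptotically stable. Its domain of attraction contains every $(y,s)$ from which all forward solutions of \eqref{eq:clock} meet $\set{\rho<1}$. It is smooth wherever $k_0$ is, and $u=k_0(x)$ wherever $(\lambda,w)=0$.
\end{lemma}

\begin{proof}
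Let $\gamma\in[0,1]$ be a smooth nonincreasing function of $\rho$ that equals one for $\rho\le\frac12$ and is positive exactly for $\rho<1$. Put $\Lambda=\lambda+\eps$ and
\begin{equation}\label{eq:controller}
u=\frac{w+\eps k_0}{\Lambda},\quad
\dot z=\frac{\nu-\eps z}{\Lambda},\quad
\dot s=\frac{1-\gamma}{\Lambda+\gamma}-\gamma s.
\end{equation}
We have $u\in U$ because $(\Lambda,w+\eps k_0)\in\Uh$.

Where $\rho\ge1$, we have $\dot s=1/\Lambda$, and closed-loop solutions are solutions of \eqref{eq:clock} reparametrized by $dt=\Lambda\,ds$. A compact arc of \eqref{eq:clock} is therefore traversed in finite time.

Where $\rho<1$, we have $\dot y=Y_0(y)$. So $\rho$ decreases to zero, and $\gamma$ stays above some $\gamma_0>0$. Then $|\dot s|\le1/\gamma_0+|s|$, which excludes finite escape. Once $\rho\le\frac12$, the closed loop is $(F(x),-z,-s)$. This proves convergence and asymptotic stability.
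\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $\Os$ be an open safe set for \eqref{eq:sys}, and let Assumption~\ref{as:local} hold. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Os$ admits a planner.
\item[(b)] For some $r\ge0$, there is a proper CLF on $\Os\times\Real^r$.
\item[(c)] There is a controller of order four that safely stabilizes \eqref{eq:sys} on $\Os$ and is smooth wherever $k_0$ is.
\item[(d)] There is a smooth proper CLF on $\Os\times\Real^4$.
\end{enumerate}
In the barrier case, they are also equivalent to the following.
\begin{enumerate}
\item[(e)] For some $r\ge0$, there is a CLBF with $r$ integrators.
\item[(f)] There are a smooth proper CLF on $\C\times\Real^4$ that is strictly compatible with $h$, and a smooth CLBF with four integrators.
\end{enumerate}
\end{thm}

\begin{proof}
Kurzweil's theorem gives (c)$\Rightarrow$(d). The implications (d)$\Rightarrow$(b) and (f)$\Rightarrow$(e) are immediate.

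\emph{(b)$\Rightarrow$(a).}
Let $\Vh$ be the CLF. As in \cite{artstein}, a partition of unity gives a feedback with values in $U\times\Real^r$, defined and smooth away from the origin, along which $\Vh$ has negative derivative. Choose $\eta>0$ with $\{\Vh\le\eta\}\subset B\times\Real^r$. From $(a,0)$, use this feedback until $\Vh\le\eta$. The time needed is finite and continuous in $a$. For $a$ in a compact set, continue with $k_0$ up to a common final time. The resulting inputs form a planner.

\emph{(a)$\Rightarrow$(c).}
Let $\ell\ge0$ be a smooth function on $\Os\times\Real^3$ with compact sublevel sets. Choose a smooth $\mu>0$ with $\mu|L_{Y_0}\ell|\le1$. Starting from $\ell_0=1$, we define stage $j=0,1,\dots$ on the interval $[2j,2j+2]$ as follows.

On $[2j,2j+1]$, let $Y$ be the field of a maneuver from Proposition~\ref{prop:engulf} for $L_j=\set{\ell\le\ell_j}$. The image of $L_j$ lies in the interior of a set $Q_j=B_{c_j}\times\set{|z|\le R_j}$ with $c_j<2$. This set is forward invariant for $Y_0$, whose flow takes it into $\set{\rho<1}$ in some time $T_j$. Let $\chi_j\ge0$ be a compactly supported cutoff on $\Os\times\Real^3$ equal to one on $Q_j$. Let $\beta_j\ge0$ be a smooth bump of integral one supported in $(2j+1,2j+2)$. Choose $\ell_{j+1}\ge\ell_j+3$ such that $\ell\le\ell_{j+1}-2$ on the supports of $\chi_j$ and of this maneuver's field.

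Set $Y=0$ for all other $s$, and
\[
\eps(s,y)=\delta(s)\mu(y)+\sum_jT_j\beta_j(s)\chi_j(y),
\]
where $0<\delta\le1$ is smooth. By Gronwall's inequality, we can take $\delta$ so small on $[2j,2j+1]$ that every solution of \eqref{eq:clock} with $y(2j)\in L_j$ has $y(2j+1)\in Q_j$. Such a solution has $\rho(y(2j+2))<1$.

For $s<0$, and outside the supports of the current stage, we have $|d\ell/ds|\le1$. Hence all solutions are forward complete in $\Os\times\Real^3$, and
\[
\ell(y(2j+2))\le\max\set{\ell(y(2j))+2,\ \ell_{j+1}}.
\]
At each stage, $\ell(y(2j))-\ell_j$ therefore drops by at least one or becomes nonpositive. So every solution has $y(2j)\in L_j$ for some $j$. Lemma~\ref{lem:clock} with $\mathcal X=\Os$ gives (c).

\emph{(a)$\Rightarrow$(f).}
Using the strict CBF condition and a partition of unity, modify $k_0$ outside $B_2$ so that $L_Fh<0$ on a band $\set{1-\delta\le h\le1}$ disjoint from $B_2$. Put
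\[
A=\set{h\le1-\delta},\qquad L=A\times\set{|z|\le1}.
\]
Take a maneuver for $L$ from Proposition~\ref{prop:engulf}. Extend its field $Y$ by zero to $s\in[1,2]$ and to $x\notin\Os$, and then periodically in $s$ with period two. Its data vanish for $|z|\ge R$ and for $h\ge1-\delta'$, for some $R\ge1$ and $\delta'\in(0,\delta)$. Let
\begin{equation}\label{eq:eps}
\eps(s)=\eps_1+T\beta(s),
\end{equation}
where $\beta\ge0$ is the $2$-periodic extension of a smooth bump of integral one supported in $(1,2)$.

For any $\eps_1,T>0$, every solution of \eqref{eq:clock} starting in $\C\times\Real^3$ stays there and eventually remains in the invariant set $\C\times\set{|z|\le R}$. By Gronwall's inequality, for small $\eps_1$ and some $c<2$, solutions with $y(0)\in L$ satisfy $y(1)\in B_c\times\set{|z|\le R}$. Choose $T$ so large that the flow of $Y_0$, at all times at least $T$, maps this last set into $\set{\rho<1}$ and maps $\C\times\set{|z|\le R}$ into $L$. Then every solution starting in $\C\times\Real^3$ meets $\set{\rho<1}$.

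Lemma~\ref{lem:clock} with $\mathcal X=\Real^n$ gives a controller of order four whose domain of attraction $\mathcal A$ contains $\C\times\Real^4$. Under it, $\dot h<0$ whenever $1-\delta'\le h\le1$. Let $\Vh$ be the function on $\mathcal A$ from Kurzweil's theorem. The controller makes both derivatives negative where $h=1$, so $\Vh$ is strictly compatible with $h$.

Using a cutoff, extend $\Vh$ from a neighborhood of $\C\times\Real^4$ to a smooth nonnegative function on $\Real^{n+4}$. Let $b:\Real\to\Real$ be smooth and zero on $(-\infty,1-\delta']$, with $b'>0$ elsewhere and $b(1)=1$. Define
\begin{equation}\label{eq:W}
W:=\frac{\Vh+b(h)}{1+\Vh},\qquad\text{so that}\quad 1-W=\frac{1-b(h)}{1+\Vh}.
\end{equation}
Then $W$ is positive definite and $\set{W\le1}=\C\times\Real^4$. For $c<1$, the function $\Vh$ is bounded on $\set{W\le c}$, so that set is compact. Along the closed loop,
\begin{equation}\label{eq:Wdot}
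\dot W=\frac{b'(h)}{1+\Vh}\,\dot h+\frac{1-b(h)}{(1+\Vh)^2}\,\frac{d\Vh}{dt}.
\end{equation}
Both terms are nonpositive on $\C\times\Real^4$. The first is negative where $h=1$. The second is negative where $h<1$, except at the origin. This proves (f).

\emph{(e)$\Rightarrow$(b).}
Since $\nabla h\ne0$ where $h=1$, the interior of $\C$ is $\Os$. Hence the open set $\set{W<1}$ lies in $\Os\times\Real^r$. A point of $\Os\times\Real^r$ with $W=1$ would be a local maximum, contrary to \eqref{eq:decrease}. So $\set{W<1}=\Os\times\Real^r$, and $W/(1-W)$ is a proper CLF there.
\end{proof}

\begin{rem}
The last step of (a)$\Rightarrow$(f) is a variant of the boundary patching in \cite{liu}, written in a multiplicative form similar to those of \cite{wang}. What the theorem adds is the existence of the compatible function $\Vh$.
\end{rem}

For exponentially stabilizing controllers, Assumption~\ref{as:local} is automatic. This gives an order reduction theorem, which for $\Os=\Real^n$ concerns ordinary global stabilization.

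\begin{cor}\label{cor:order}
Let $0$ be an interior point of $U$, and do not assume Assumption~\ref{as:local}. Suppose that a $C^1$ controller of some order $r$ makes the origin locally exponentially stable, and that all solutions from $\Os\times\set0$ stay in $\Os\times\Real^r$ and converge to the origin. Then a smooth controller of order four safely stabilizes \eqref{eq:sys} on $\Os$, with local exponential stability.
\end{cor}

\begin{proof}
The closed-loop linearization is Hurwitz, and its spectrum contains every uncontrollable eigenvalue of $(Df(0),g(0))$. So this pair is stabilizable, and a cutoff of a linear feedback gives a smooth $k_0$ satisfying Assumption~\ref{as:local}. The given closed loop converges uniformly from compact subsets of $\Os\times\set0$, so its input signals form a planner. Apply Theorem~\ref{thm:main}(c). Near the origin the new closed loop is $(F(x),-z,-s)$, which is exponentially stable.
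\end{proof}

\section{Verification of the planner condition}

\subsection{A pointwise criterion}

Let $\mathcal Z$ be the set of pairs $(T,u)\in[0,\infty)\times L^1([0,\infty);U)$ with $u=0$ after time $T$. Let $\mathcal P(x)\subset\mathcal Z$ be the space of plans from $x$. A space is \emph{weakly contractible} if it is nonempty and every map from a sphere into it is homotopic to a constant.

We use a lemma of Weiss \cite[Lemma~2.2]{weiss}: a Serre microfibration with weakly contractible fibers is a Serre fibration. Here a Serre microfibration is a map for which every homotopy of a disk, with a given initial lift, can be lifted for a short time.

\begin{proposition}\label{prop:pointwise}
Under Assumption~\ref{as:local}, $\Os$ admits a planner if and only if $\mathcal P(x)$ is weakly contractible for every $x\in\Os$.
\end{proposition}

\begin{proof}
($\Leftarrow$) The set of pairs $(x,\pi)$ with $\pi\in\mathcal P(x)$ is open in $\Os\times\mathcal Z$. Its projection to $\Os$ is a microfibration, since one can lift for a short time by keeping $\pi$ fixed. It is therefore a Serre fibration with weakly contractible fibers. As $(\Os,\set0)$ is a CW pair, there is a section that assigns the plan of duration zero to the origin. On a compact set, prolong its plans by $k_0$ to a common duration.

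($\Rightarrow$) The space $\mathcal P(x)$ is nonempty. Take a family of plans from $x$ parametrized by a sphere. Their trajectories lie in a compact $D\subset\Os$, and their endpoints lie in some $B_c$ with $c<2$. The first paragraph of the proof of Lemma~\ref{lem:smooth} gives plans $\Pi(a)$, continuous in $a\in D$, whose trajectories stay in $B$ when $a\in B_c$. First append to each plan a growing initial segment of $\Pi$ at its endpoint. Then move the time of the switch to $\Pi$ back to zero, always using $\Pi$ at the state where the switch occurs. Both deformations stay in $\mathcal P(x)$, and they end at the constant family $\Pi(x)$.
\end{proof}

\subsection{Bracket-generating inputs}

\begin{cor}\label{cor:bracket}
Let Assumption~\ref{as:local} hold with $U=\Real^m$. Suppose that the columns of $g$ and their iterated Lie brackets span $\Real^n$ at every point of $\Os$. Then the conditions of Theorem~\ref{thm:main} hold if and only if $\Os$ is contractible. In particular, in the barrier case with $\C$ convex, there is a smooth CLBF with four integrators.
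\end{cor}

\begin{proof}
A planner followed by $k_0$ deforms each compact subset of $\Os$, within $\Os$, into a small ball. So $\Os$ is weakly contractible, and hence contractible.

Conversely, let $A\subset\Os$ be compact, and let $\Gamma(a,t)$ be a smooth contraction of $\Os$ to the origin that fixes the origin. Choose finitely many columns and brackets $Z_i$ that span $\Real^n$ along $\Gamma(A\times[0,1])$. Write $\partial_t\Gamma=\sum_ic_i(a,t)Z_i(\Gamma)$ with smooth coefficients.

We use three standard approximations. First, Euler splitting approximates $\Gamma(a,\cdot)$ by a concatenation of arcs of the $Z_i$ with signed durations $c_i(a,j/N)/N$. Second, an arc of $[Z,Z']$ with signed duration $t$ is the limit of $N$ repetitions of arcs of $Z,Z',Z,Z'$ with durations
\[
t/\sqrt N,\quad 1/\sqrt N,\quad -t/\sqrt N,\quad -1/\sqrt N.
\]
Third, an arc of the $i$th column of $g$ with signed duration $t$ is the limit, as $\delta\to0$, of the trajectory of \eqref{eq:sys} under the input $te_i/\delta$ for time $\delta$.

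Each approximation is uniform on compact sets of initial points and durations, and the number of arcs does not depend on $a$. Finitely many substitutions therefore give inputs of a common duration that are continuous in $a\in A$. Their trajectories stay arbitrarily close to the curves $\Gamma(a,\cdot)$ and end arbitrarily close to the origin. They form a planner.
\end{proof}

\subsection{When no planner exists}

Theorem~\ref{thm:main} certifies every initial controller state. If that state may instead be chosen from the initial plant state, possibly discontinuously, then nonempty plan spaces are enough.

\begin{proposition}\label{prop:shadow}
In the barrier case, let Assumption~\ref{as:local} hold and let every $x\in\Os$ have a plan. Then there is a smooth positive definite function $W$ on an open neighborhood of the origin in $\Real^{n+1}$ such that $\set{W\le1}$ is compact, its projection to $\Real^n$ is $\C$, and \eqref{eq:decrease} holds on $\set{0<W\le1}$.
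\end{proposition}

\begin{proof}
Take $k_0$ and $A$ as in the proof of (a)$\Rightarrow$(f), and use maneuvers with $r=0$. For $a\in A\setminus B$, take a plan and stop it early if $V$ reaches $\frac32$. Smoothing the input and cutting off in $x$ gives a maneuver that maps a neighborhood of $a$ into $B$. For $a\in B$, use the identity. Thus finitely many compact sets $A_j\subset\Os$ cover $A$, and each is mapped into $B$ by a maneuver.

Run the $j$th maneuver on $[2j,2j+1]$, set $Y=0$ otherwise, and choose \eqref{eq:eps} with $\eps_1$ small and then $T$ large. From $x\in\C$, equation \eqref{eq:clock} on $[2j-1,2j]$ leads to a point of $A$ that does not depend on $j$. Choose $j$ so that this point lies in $A_j$. By Lemma~\ref{lem:clock}, $(x,2j-1)$ lies in the domain of attraction $\mathcal A$.

Let $\Vh$ be Kurzweil's function on $\mathcal A$. By compactness, the projection of some set $\{\Vh<c\}$ contains $\C$. Add to \eqref{eq:W} a smooth, nondecreasing, unbounded function of $\Vh$ that vanishes on $[0,c]$. The $1$-sublevel set of the sum is compact and projects onto $\C$. The decrease condition follows from \eqref{eq:Wdot}, because the added term has nonpositive derivative.
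\end{proof}

\section{Examples}

\begin{example}\label{ex:softmax}
Consider
\[
\dot x_1=-x_1(x_2-1)^2,\qquad \dot x_2=u\in\Real,
\]
with the constraints $|x_1|\le3$ and $|x_2-2|\le3$. The softmax relaxation of \cite{liu} with temperature $\theta\ge2$ is
\[
h(x)=-2+\tfrac1\theta\log\bigl(2\cosh(\theta x_1)+2\cosh(\theta(x_2-2))\bigr).
\]
This function is convex and increasing in $|x_1|$ and $|x_2-2|$. The set $\C$ is compact, and $h(0)\le(\log4)/\theta<1$.

\emph{Separate certificates exist.}
At a boundary point with $L_gh=0$, we have $x_2=2$ and $x_1\ne0$, so $L_fh=-x_1\partial_1h<0$. Thus $h$ is a strict CBF. The function $|x|^2$ is a global CLF, and $k_0=-x_2$ satisfies Assumption~\ref{as:local}.

\emph{No static certificate exists.}
A CLBF with $r=0$, or a CLF strictly compatible with $h$, would give a safe stabilizing static feedback that is continuous away from the origin. On the chord $\C\cap\set{x_2=1}$ we have $\dot x_1=0$. The feedback cannot vanish there, since that would create an equilibrium. At the endpoints of the chord $\partial_2h<0$, so safety requires $u\ge0$. Hence $u>0$ on the whole chord, and no solution starting above it reaches the origin. This is a contradiction.

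\emph{A planner exists.}
Choose $\eta\in(0,3)$ with $[-\eta,\eta]\times\set0\subset B$. For $a\in\Os$, put $q=\min\set{1,|a_1|/\eta}$. In unit time, move $x_2$ at constant speed from $a_2$ to $(1-q)a_2+2q$. Hold it there for time $\log(3/\eta)$. Then move it to zero at constant speed in unit time.

The first two phases are safe because neither $|x_1|$ nor $|x_2-2|$ increases, and they end with $|x_1|\le\eta$. The third is safe because $h$ is convex and $|x_1|$ does not increase, and it ends in $B$. The inputs are continuous in $a$ and vanish for $a=0$. By Theorem~\ref{thm:main}, there is a smooth CLBF with four integrators that certifies all of $\C$.
\end{example}

\begin{example}
Let $\dot x=u\in\Real^2$, and let $\C$ be a closed annulus with a regular defining function $h$ and with the origin in its interior. By Corollary~\ref{cor:bracket}, no number of integrators gives a CLBF. Every interior state has a plan, so Proposition~\ref{prop:shadow} gives a smooth function with one integrator whose certified set projects onto the annulus. The initial value of that integrator selects a route around the obstacle.
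\end{example}

\section{Conclusions}

For locally stabilizable smooth control-affine systems with closed convex input sets, a continuous safe planner is necessary and sufficient for a smooth certificate on the extended state space, and four integrators then suffice. In the barrier case, the certificate keeps the given safe set exactly, and a compatible CLF is obtained as a conclusion rather than assumed. Example~\ref{ex:softmax} shows that the least number of integrators that works for all such systems is between one and four. We have not determined its exact value. It also remains to bound the gains of the controller and to compute the extended certificates with verification tools such as those used in \cite{liu}.

\end{document}
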